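# Many Classes in the Layer-Peeled Model: Minority Collapse at Exponentially Small Imbalance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fang, He, Long and Su used the Layer-Peeled Model to predict Minority Collapse, in which the classifiers of rare classes become identical. The known thresholds for this phenomenon assume a feature dimension $p$ at least comparable to the number of classes $K$, and they diverge as regularization weakens. We solve the model, with last-layer biases, in the opposite regime $K\to\infty$. On balanced data the optimal classifiers are asymptotically Gaussian. For a general distribution of class sizes they converge to a unique law that sorts the classes by frequency into concentric shells, and all classes below a cutoff collapse to the center. Our main theorem locates the transition. If the minority classes are a fraction $\beta$ of all classes, the critical imbalance ratio is
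$$1+\exp\big(-(c+o(1))\,\beta^{-2/p}\big)\qquad(\beta\to0),$$
with an explicit constant $c$. Thus, however weak the regularization, a nearly balanced dataset can have exactly identical minority classifiers. Weighting the norm constraints by class frequency removes the effect.

## 1. Introduction

A classifier trained for a long time on balanced data tends to arrange its last-layer features and weights in a regular simplex, a pattern called neural collapse [2]. The Layer-Peeled Model of Fang, He, Long and Su [1] explains this by treating the features as free variables under an overall norm constraint. The model also predicted that, once the imbalance is large enough, the minority classes share a single classifier. Its authors proved this as the imbalance ratio tends to infinity. They asked for a proof of exact collapse at finite ratios and for a theory covering general class sizes.

The progress on these questions uses a convex relaxation that is exact when $p$ is about $K$ or larger. In language modeling, retrieval and identification, however, classes are both unequal in size and far more numerous than dimensions. The relaxation is then no longer exact, and the classes compete for space. This paper determines the outcome of that competition.

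We study the program
$$
\begin{aligned}
\min_{W,H,b}\quad&\frac1N\sum_{k=1}^K\sum_{i=1}^{n_k}\mathcal L(Wh_{k,i}+b,\;y_k)\\
\text{s.t.}\quad&\frac1K\sum_{k=1}^K\|w_k\|^2\le E_W,\qquad \frac1K\sum_{k=1}^K\frac1{n_k}\sum_{i=1}^{n_k}\|h_{k,i}\|^2\le E_H .
\end{aligned}\tag{1}
$$
Here $\mathcal L$ is the cross-entropy loss, class $k$ has $n_k$ examples, and $N=\sum_kn_k$. The classifiers $w_k$ are the rows of $W$. They and the features $h_{k,i}$ lie in $\mathbb R^p$, and $p,K\ge2$. This is the model of [1], except that we retain the unpenalized bias $b\in\mathbb R^K$, which is present in their network and omitted from their surrogate.

Multiplying $W$ and dividing $H$ by the same number leaves the loss unchanged, so we take $E_W=E_H=E>0$. Define $\rho,q\in(0,1)$ by
$$\frac{\rho}{1-\rho^2}=\frac Ep,\qquad q=\sqrt{1-\rho^2}.\tag{2}$$

### 1.1 Three Findings

The following statements concern global minimizers of (1) as $K\to\infty$ with $p$ and $E$ fixed.

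**Balanced Data.** A simplex no longer fits in $\mathbb R^p$. One might expect the classes to spread uniformly over a sphere instead, but they do not.

**Finding 1.** *The empirical distribution of the classifiers converges to $\mathcal N(0,\frac EpI_p)$.*

**Imbalanced Data.** The Gaussian law is fragile, and imbalance replaces it by a layered structure.

**Finding 2.** *For a general distribution of class sizes, the classifiers have a unique limit law. They lie on concentric spheres, with rarer classes farther inside, and the classes below a cutoff frequency lie at the center.*

Now let $K_A$ majority classes have $n_A$ examples each and $K_B$ minority classes have $n_B$ examples each. Write $R=n_A/n_B$ and $\beta=K_B/K$.

**Finding 3.** *As $\beta\to0$, exact Minority Collapse sets in at $R=1+e^{-(1+o(1))T(\beta)}$, where*
$$T(\beta)=4q\operatorname{artanh}(q)\left(\frac{\Gamma(1+p/2)}{\beta}\right)^{2/p}.\tag{3}$$

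For example, $p=2$ and $E=10$ give $T(\beta)\approx0.77/\beta$. Minority Collapse is usually attributed to extreme imbalance together with weight decay. Finding 3 exhibits a second cause, crowding, which needs neither a large ratio nor strong regularization.

### 1.2 Related Work

Free-feature models were introduced in [1, 3] and in concurrent work. For imbalanced data, Thrampoulidis et al. [4] found the geometry at vanishing regularization, where no finite ratio produces collapse. Hong and Ling [5] obtained a sharp threshold for two class sizes under cross-entropy. Dang et al. [6] solved a model with nonnegative features and arbitrary class sizes. These results assume $p$ at least about $K$ and penalize the features per example. Nguyen et al. [7] give sufficient conditions for collapse under contrastive losses.

Work on $K>p+1$ has concentrated on balanced classes and normalized vectors. There the many-class limit is uniform on the sphere [8, 9], and the zero-temperature optima are the softmax codes of Jiang et al. [11]; see [12] for $K\le2p$. Liu et al. [10] proposed spherical uniformity as the general form of neural collapse, whereas [11] reports unequal lengths under weight decay. To our knowledge, neither the limit law for (1) nor a Minority Collapse threshold was known for $K\gg p$.

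We borrow several tools. Links between softmax losses and entropic optimal transport appear in [13]. The functional in Section 2 is the kernel formula for entropic self-transport of Feydy et al. [14], and Lemma 2(ii) expresses the convexity they proved. The Gaussian solutions of entropic transport are known [15, 16]. Deducing discrete support from analyticity goes back to Smith [17]. Wu and Verdú [18] used Gauss quadrature to imitate a Gaussian channel input with exponentially small loss.

## 2. Derivation of a Particle Model

In place of a convex relaxation, we reduce (1) exactly to $K$ repelling particles. All proofs are in the Appendix. Put
$$\pi_k=n_k/N,\qquad t_k=K\pi_k,\qquad G(x)=e^{-\|x\|^2/2}.$$
Thus $t_k$ is the size of class $k$ relative to the average. For positions $s_k\in\mathbb R^p$ and weights $v_k>0$, define
$$J(s,v)=\sum_{j,k}v_jv_kG(s_j-s_k)-1+\sum_k\pi_k\log\frac{\pi_k}{v_k^2},\qquad J(s)=\min_vJ(s,v).$$

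**Lemma 1.** *The minimizing $v$ is unique and is characterized by*
$$v_kF_K(s_k)=\pi_k,\qquad\text{where }F_K(x)=\sum_jv_jG(x-s_j).\tag{4}$$
*Program (1) has the same optimal value as*
$$\min_sJ(s)\quad\text{s.t.}\quad\frac1K\sum_k\|s_k\|^2\le E,\tag{5}$$
*and the constraint in (5) is active at every minimizer. The global minimizers of (1) are exactly*
$$h_{k,i}=w_k=s_k,\qquad b_k=\log v_k-\tfrac12\|s_k\|^2+\mathrm{const},$$
*where $s$ minimizes (5).*

The function $F_K$ measures how crowded a location is. Each minimizer has a Lagrange multiplier $\lambda_K$ with
$$t_k\nabla\log F_K(s_k)+\lambda_Ks_k=0\qquad\text{for all }k.\tag{6}$$
The number $\lambda_K/K$ is the effective weight decay.

## 3. Layer-Peeled Model for Many Balanced Classes

Set $\mathcal I=(1-\rho)E-p\log q$.

**Theorem 1.** *Suppose that all classes have the same size. For every $K$, the optimal value $L^\star$ of (1) satisfies*
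$$0\le L^\star-(\log K-\mathcal I)\le\frac{(1-\rho)^{-p}}K+\sqrt{\frac pK}.$$
*For any sequence of global minimizers with $K\to\infty$, the measure $\frac1K\sum_k\delta_{w_k}$ converges weakly to $\mathcal N(0,\frac EpI_p)$.*

So $\mathcal I$ is the largest amount by which the last layer can improve on uniform guessing. The features still collapse to their class means, and these means still equal the classifiers. The equal-length property of neural collapse is lost: the squared lengths follow a scaled $\chi^2_p$ law.

## 4. Layer-Peeled Model for Many Imbalanced Classes

We assume that
$$\frac1K\sum_k\delta_{t_k}\to\tau\ \text{ weakly},\qquad\int t\,d\tau(t)=1.\tag{7}$$
The second condition says that no vanishing fraction of the classes holds a fixed share of the examples. It allows every bounded imbalance, as well as power laws $n_k\propto k^{-a}$ with $0<a<1$.

### 4.1 Technique: Equilibrium Laws

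The limit is described by the requirement that no class would gain by moving.

**Definition 1.** An *equilibrium* for $\tau$ consists of a probability measure $\mu$ on pairs $(t,x)\in[0,\infty)\times\mathbb R^p$, a positive measure $\nu$ on $\mathbb R^p$, and a number $\lambda>0$. Writing $F=G*\nu$, we require:

1. The $t$-marginal of $\mu$ is $\tau$, and $\int\|x\|^2d\mu=E$.
2. The $x$-marginal of $t\,d\mu$ is $F\,d\nu$.
3. For $\mu$-almost every $(t,x)$, the point $x$ is a global minimizer of
$$U_t(x)=2t\log F(x)+\lambda\|x\|^2.$$

Its *cutoff* $t_0$ is the largest $t$ for which the origin minimizes $U_t$.

**Theorem 2.** *Under (7) there is exactly one equilibrium. For any sequence of global minimizers, $\frac1K\sum_k\delta_{(t_k,w_k)}\to\mu$ weakly, $\lambda_K\to\lambda$, and $F_K\to F$ locally uniformly with all derivatives. Moreover:*

*(a) The law $\mu$ is invariant under orthogonal transformations of $x$. If $(t,x)$ and $(t',x')$ lie in its support and $t<t'$, then either $\|x\|<\|x'\|$ or $x=x'=0$.*

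*(b) Suppose that the support of $\tau$ contains two positive numbers. Then, for each $t$, the minimizers of $U_t$ form a union of spheres centered at the origin, with finitely many radii in any bounded interval. Radius zero is allowed.*

*(c) We have $\lambda\le t_0<\infty$. For any $t_-<t_0$, the classifiers with $t_k\le t_-$ tend to zero uniformly. For all large $K$, any two of these classes that have equal size have identical classifiers and biases.*

*(d) For any $t_+>t_0$, only $o(K)$ of the classes with $t_k\ge t_+$ can share one classifier.*

In high dimension the radii have a closed form. For $\kappa>0$, let
$$z_\kappa(t)=\frac{t\,(t-\kappa)}{\kappa\,(2t-\kappa)}\quad\text{if }t>\kappa,\qquad z_\kappa(t)=0\quad\text{otherwise}.$$

**Theorem 3.** *Assume (7) with all $t_k\le t_{\max}$, and let $p\to\infty$ with $E/p$ fixed. Let $\kappa$ be the unique solution of $\int z_\kappa\,d\tau=E/p$, and suppose that $(t_{\max}/\kappa)^p/K\to0$. Then, for every $\varepsilon>0$, global minimizers satisfy*
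$$\big|\,\|w_k\|^2/p-z_\kappa(t_k)\,\big|\le\varepsilon$$
*for all but $o(K)$ classes.*

In particular, for classes with $t_k\gg\kappa$, the squared norm is nearly proportional to the frequency.

### 4.2 The Threshold for Minority Collapse

We return to fixed $p$ and $E$. For $\tau=\delta_1$ the equilibrium is the Gaussian law of Theorem 1. It has $\lambda=1-\rho$, and $U_1$ is constant, so $t_0=1$. Theorem 2(c) therefore shows that **when $K_B/K\to0$, exact Minority Collapse occurs at every fixed ratio $R>1$.** Our main result gives the sharp dependence on the minority fraction.

**Theorem 4.** *Fix $p$, $E$ and $\varepsilon\in(0,1)$, and let $T$ be as in (3). There is $\beta_0>0$ such that the following holds for all $\beta\in(0,\beta_0)$ and $R>1$. Consider datasets with $K\to\infty$, $K_B/K\to\beta$ and $n_A/n_B\to R$.*

*(a) If $R\ge1+e^{-(1-\varepsilon)T(\beta)}$, then for all large $K$ every global minimizer of (1) satisfies*
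$$w_{K_A+1}=\dots=w_K,\qquad b_{K_A+1}=\dots=b_K.$$

*(b) If $R\le1+e^{-(1+\varepsilon)T(\beta)}$, then the empirical distribution of the minority classifiers converges to a law that is not a point mass. Hence, for all large $K$, no global minimizer exhibits Minority Collapse.*

The reason is as follows. At balance every location is equally good, so a slightly rarer class prefers the origin. Only the repulsion of the other minority classes gathered there resists this. The majority classes can screen that repulsion by moving onto shells. A law with an atom of mass $\beta$ at the origin can match the moments of a Gaussian up to a degree of order $\beta^{-2/p}$, and no further. The repulsion that remains is exponentially small in this degree.

### 4.3 Comparison with Large Feature Dimension

The next statement is the counterpart, for (1), of the regularization-driven thresholds in [5, 6].

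**Proposition 1.** *Let $j\ne k$ be classes of equal size, and consider a global minimizer. If $t_k<\lambda_K$, then $w_j=w_k$. If $p\ge K$ and $t_k>\lambda_K$, then $w_j\ne w_k$.*

When $p\ge K$, then, collapse requires the frequency of a class to fall to the level of the weight decay. In Theorem 4 the multiplier tends to $1-\rho\le p/(2E)$ as $\beta\to0$. At the same weight decay, the criterion for $p\ge K$ would put the critical ratio near $1/(1-\rho)\ge2E/p$, which can be arbitrarily large. In fixed dimension the critical ratio is instead exponentially close to $1$.

## 5. How Can the Collapse Be Prevented?

Duplicating each minority example $m$ times changes the ratio from $R$ to $R/m$. By Theorem 4, if $\beta$ is small, collapse persists whenever $R/m\ge1+e^{-(1-\varepsilon)T(\beta)}$. Oversampling that stops even slightly short of balance therefore does not cure it.

Changing the regularization does. Replace the constraints in (1) by
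$$\sum_k\pi_k\|w_k\|^2\le E,\qquad\frac1N\sum_{k,i}\|h_{k,i}\|^2\le E,\tag{8}$$
and write $\operatorname{Ent}(\pi)=-\sum_k\pi_k\log\pi_k$.

**Proposition 2.** *Under (8), for arbitrary class sizes,*
$$0\le L^\star-(\operatorname{Ent}(\pi)-\mathcal I)\le(1-\rho)^{-p}\|\pi\|^2+\sqrt p\,\|\pi\|.$$
*If $\max_k\pi_k\to0$, then global minimizers satisfy $\sum_k\pi_k\delta_{w_k}\to\mathcal N(0,\frac EpI_p)$ weakly.*

The limit has no atoms, so classes holding a fixed share of the examples cannot have a common classifier for large $K$. This rules out Minority Collapse for every fixed $\beta>0$ and $R$.

## 6. Discussion

With many classes, the Layer-Peeled Model remains solvable although its convex relaxation is no longer exact. Its balanced solution is Gaussian, and this solution is so sensitive to imbalance that the threshold for Minority Collapse is exponentially close to $1$.

The results concern global minimizers of a surrogate model, and we have not tested them on trained networks. The free bias is essential to Lemma 1, and we make no claim about minimizers without it. Our regime is also limited by capacity: the balanced loss is close to $\log K-\mathcal I$, so the data are not interpolated. Finally, Theorem 4 takes $K\to\infty$ before $\beta\to0$ and gives no rate in $K$. A quantitative version, with $p$ and $E$ allowed to grow, would show where crowding overtakes weight decay as the cause of collapse.

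## Appendix: Proofs

### A. Preliminaries

**Proof of Lemma 1.** In the variables $\log v_k$, the function $J(s,\cdot)$ is strictly convex and coercive, uniformly in $s$, because of the diagonal terms $v_k^2$. Its stationarity equation is (4). Hence $J$ is continuous, (5) has a minimizer, and
$$J(s)=\sum_k\pi_k\log\frac{\pi_k}{v_k^2}=\operatorname{Ent}(\pi)+2\sum_k\pi_k\log F_K(s_k).\tag{9}$$
The parameters displayed in the lemma give class $k$ the loss $\log(F_K(s_k)/v_k)$. Their total loss is therefore $J(s)$.

Conversely, take any feasible $(W,H,b)$. Let $\bar h_k$ be the class means, put $s_k=(w_k+\bar h_k)/2$, and let $v$ solve (4). The matrix
$$A_{jk}=v_jv_kG(s_j-s_k)$$
is symmetric with row sums $\pi_k$. Apply Jensen's inequality first within each class, and then to the logarithm with weights $A_{jk}/\pi_k$. This shows that the loss is at least
$$\sum_{j,k}A_{jk}\Big[\langle w_j-w_k,\bar h_k\rangle+b_j-b_k-\log\frac{A_{jk}}{\pi_k}\Big].$$
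By symmetry the biases cancel, and the inner product may be replaced by
$$-\tfrac12\langle w_j-w_k,\bar h_j-\bar h_k\rangle\ge-\tfrac12\|s_j-s_k\|^2 .$$
The loss is thus at least $\sum_{j,k}A_{jk}\log\frac{\pi_k}{v_jv_k}=J(s)$. Also,
$$\|s_k\|^2\le\tfrac12\Big(\|w_k\|^2+\frac1{n_k}\sum_i\|h_{k,i}\|^2\Big),$$
with equality only if every $h_{k,i}$ equals $w_k$. So $s$ is feasible for (5), and the two optimal values agree.

If the constraint in (5) is slack, a small dilation strictly decreases $J$, unless all points coincide. In that case a small displacement of one point does. The constraint is therefore active at a minimizer, which forces $h_{k,i}=w_k$. Finally, the loss is strictly convex in $b$ modulo constants, and this determines $b$. ∎

The same proof applies under (8), with the constraint $\sum_k\pi_k\|s_k\|^2\le E$ in (5).

For measures on $\mathbb R^p$, put
$$\langle\nu,\nu'\rangle_G=\iint G(x-y)\,d\nu(x)\,d\nu'(y).$$
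This is the $L^2$ inner product of $g*\nu$ and $g*\nu'$, where $g(x)=(2/\pi)^{p/4}e^{-\|x\|^2}$. Call a positive measure $\nu$ a *unit measure* if $\|\nu\|_G=1$. We attach to it the function $F=G*\nu$ and the probability measure $d\alpha=F\,d\nu$, using matching subscripts and accents. By (4), $\nu_K=\sum_kv_k\delta_{s_k}$ is a unit measure, with $\alpha_K=\sum_k\pi_k\delta_{s_k}$.

**Lemma 2.** *Let $\nu,\nu'$ be unit measures.*

*(i) We have $0<F\le1$ and $|F-F'|\le\|\nu-\nu'\|_G$. The function $F$ is real analytic and determines $\nu$. Its derivatives are bounded in terms of $p$ and their order. The function $\log F+\frac12\|x\|^2$ is convex.*

*(ii) We have $2\int\log(F/F')\,d\alpha\ge2\int(1-F'/F)\,d\alpha=\|\nu-\nu'\|_G^2$.*

*(iii) If $\nu$ has finite support and $0<\theta\le1$, then $\iint e^{-\theta\|x-y\|^2/2}d\nu\,d\nu\le\theta^{-p/2}$.*

*(iv) Let $\nu_K$ be unit measures with $(\alpha_K)$ tight. Then $\sup_KF_K(x)\to0$ as $\|x\|\to\infty$. Along a subsequence, there is a unit measure $\nu$ such that $\alpha_K\to\alpha$ weakly and $F_K\to F$ locally uniformly with all derivatives.*

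*Proof.* We have $F(x)=\langle\nu,\delta_x\rangle_G$ and $\|\delta_x\|_G=1$, so Cauchy–Schwarz gives the first bounds in (i). Consequently every ball of radius one has $\nu$-mass at most $\sqrt e$. This gives analyticity and the derivative bounds. It also shows that $\nu$ is tempered, and since $\widehat G$ never vanishes, $F$ determines $\nu$. The function $\log F+\frac12\|x\|^2$ is the logarithm of a Laplace transform, hence convex.

Part (ii) follows from $\log a\ge1-1/a$ and $\int(F'/F)\,d\alpha=\langle\nu,\nu'\rangle_G$. Part (iii) holds because the Fourier transform of $e^{-\theta\|x\|^2/2}$ is at most $\theta^{-p/2}\widehat G$.

For (iv), split $\nu_K$ at the ball $B_M$ of radius $M$. The outer part has squared norm at most $\alpha_K(B_M^c)$. Hence, for $\|x\|>M$,
$$F_K(x)\le\alpha_K(B_M^c)^{1/2}+\nu_K(B_M)\,e^{-(\|x\|-M)^2/2}.$$
This proves the uniform decay. The bound on the mass of balls gives a vaguely convergent subsequence $\nu_K\to\nu$, together with the stated convergence of $F_K$. Then $F_K\nu_K\to F\nu$ vaguely, and tightness makes the limit a probability measure. ∎

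We will compare with Gaussians. For any $\rho\in(0,1)$, with $q=\sqrt{1-\rho^2}$, direct integration gives a unit measure
$$
d\nu_\rho=\Big(\frac q{2\pi\rho}\Big)^{p/2}e^{-\frac{1-\rho}{2\rho}\|x\|^2}dx,\qquad F_\rho=q^{p/2}e^{-\frac{1-\rho}2\|x\|^2},\qquad\alpha_\rho=\mathcal N\Big(0,\frac\rho{q^2}I_p\Big).\tag{10}
$$
For $\rho=0$ take $\nu_0=\alpha_0=\delta_0$ and $F_0=G$. In all cases $\int F_\rho^{-2}d\alpha_\rho=(1-\rho)^{-p}$. For $z\ge0$ define
$$f(z)=\min_{0\le\rho<1}\Big[(1-\rho)z-\tfrac12\log(1-\rho^2)\Big].$$
The minimizer solves $\rho/(1-\rho^2)=z$, and $f'(z)=1-\rho$. So $f$ is increasing and strictly concave, and $\mathcal I=pf(E/p)$.

**Lemma 3.** *Let $\rho_k\in[0,1)$ and $z_k=\rho_k/(1-\rho_k^2)$. Draw independent $s_k\sim\alpha_{\rho_k}$, and let $S$ be the left side of the constraint on $s$. Then*
$$L^\star\le\operatorname{Ent}(\pi)-p\sum_k\pi_kf(z_k)+\sum_k\frac{\pi_k^2}{(1-\rho_k)^p}+\frac p2\,\mathbb E\Big|\frac SE-1\Big|.$$

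*Proof.* Take $v_k=\pi_k/F_{\rho_k}(s_k)$. For $j\ne k$,
$$\mathbb E\,v_jv_kG(s_j-s_k)=\pi_j\pi_k\langle\nu_{\rho_j},\nu_{\rho_k}\rangle_G\le\pi_j\pi_k.$$
Also $\mathbb Ev_k^2=\pi_k^2(1-\rho_k)^{-p}$ and $2\,\mathbb E\log F_{\rho_k}(s_k)=-pf(z_k)$. So the first three terms bound $\mathbb EJ(s)$.

If $S>E$, put $\theta=E/S$. Multiply $s$ by $\sqrt\theta$ and its optimal weights by $\theta^{p/4}$. The result is feasible. By Lemma 2(iii), $J$ increases by at most $\frac p2\log(S/E)\le\frac p2|S/E-1|$. ∎

### B. Balanced Case

**Proofs of Theorem 1 and Proposition 2.** Theorem 1 is the case $\pi_k=1/K$ of Proposition 2, so we prove the latter. At a minimizer, (9), (10) and Lemma 2(ii) give
$$L^\star\ge\operatorname{Ent}(\pi)+2\int\log F_\rho\,d\alpha_K+\|\nu_K-\nu_\rho\|_G^2=\operatorname{Ent}(\pi)-\mathcal I+\|\nu_K-\nu_\rho\|_G^2.$$
For the upper bound, apply Lemma 3 with every $\rho_k=\rho$. The variable $S/E$ has mean $1$ and variance $2\|\pi\|^2/p$, which gives the stated error.

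If $\max_k\pi_k\to0$, then $\|\pi\|\to0$, and the two bounds imply $\|\nu_K-\nu_\rho\|_G\to0$. The measures $\alpha_K$ are tight because their second moments equal $E$. By Lemma 2(i) and (iv), their only limit point is $\alpha_\rho$. ∎

### C. Imbalanced Case

#### C.1 Proof of Theorem 2

Let $s$ minimize (5), let $\mu_K=\frac1K\sum_k\delta_{(t_k,s_k)}$, and let $A_{jk}=v_jv_kG(s_j-s_k)$.

**Step 1: Compactness.** Lemma 2(iii) with $\theta=\frac12$ gives
$$\sum_{j,k}A_{jk}\,e^{\|s_j-s_k\|^2/4}\le2^{p/2}.\tag{11}$$
Equation (6) says that $\sum_jA_{jk}(s_k-s_j)=\lambda_Ks_k/K$. So every map $\chi:\mathbb R^p\to\mathbb R^p$ satisfies
$$\frac{\lambda_K}K\sum_k\langle s_k,\chi(s_k)\rangle=\frac12\sum_{j,k}A_{jk}\langle s_k-s_j,\chi(s_k)-\chi(s_j)\rangle.\tag{12}$$
Taking $\chi(x)=x$ gives $\lambda_KE=\frac12\sum_{j,k}A_{jk}\|s_j-s_k\|^2$. By (11), $\lambda_K$ is nonnegative and bounded.

The measures $\mu_K$ are tight, and (7) makes $t$ uniformly integrable under them. Pass to a subsequence with $\mu_K\to\mu$ and $\lambda_K\to\lambda$. Then $\alpha_K$ converges weakly to the $x$-marginal of $t\,d\mu$. After passing to a further subsequence, Lemma 2(iv) provides a unit measure $\nu$ satisfying condition 2 of Definition 1.

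**Step 2: Moving one class.** We claim that if $k=k(K)$ and $(t_k,s_k)\to(t,x)$ along a subsequence, then $x$ minimizes $U_t$.

Fix $y\in\mathbb R^p$. Move $s_k$ to $y$ and give it the weight $v'=\pi_k/F_K(y)$. Both $v_k$ and $v'$ are $O(1/K)$. Before the move, the terms of $J(s,v)$ that depend on $(s_k,v_k)$ sum to $2\pi_k-v_k^2-2\pi_k\log v_k$. Afterwards they sum to at most $2\pi_k+v'^2-2\pi_k\log v'$. The increase is therefore at most
$$2\pi_k\log\frac{F_K(y)}{F_K(s_k)}+O(K^{-2}).$$
Restore the constraint by multiplying all positions by $\sqrt\theta$, where
$$1-\theta=\frac{\|y\|^2-\|s_k\|^2}{KE}+O(K^{-2}).$$
This multiplies each interaction term by $e^{(1-\theta)d^2/2}$, where $d$ is the distance between the two points.

The move changed only row and column $k$ of $A$. These contribute $O(1/K)$ to (11), both before and after the move, because $\nu_K$ has bounded mass on balls of radius one. Taylor expansion, with the remainder controlled by (11), now shows that the rescaling changes $J$ by
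$$(1-\theta)\lambda_KE+O(K^{-2}).$$
By optimality the total change is nonnegative. Multiplying by $K$ and passing to the limit gives $U_t(y)\ge U_t(x)$, as claimed.

Every point of the support of $\mu$ is such a limit, so condition 3 holds on the whole support. Some support point has $t>0$, and $F$ vanishes at infinity. Since $U_t$ has a minimizer, we must have $\lambda>0$.

**Step 3: The second moment is preserved.** In (12), let $\chi(x)$ be $x$ minus its projection onto $B_M$. This map is $1$-Lipschitz and vanishes on $B_M$. It satisfies $\langle x,\chi(x)\rangle\ge0$ everywhere, and $\langle x,\chi(x)\rangle\ge\frac12\|x\|^2$ when $\|x\|\ge2M$. By Cauchy–Schwarz and (11),
$$\frac{\lambda_K}{2K}\sum_{\|s_k\|\ge2M}\|s_k\|^2\le\sum_{\|s_k\|>M}\sum_jA_{jk}\|s_j-s_k\|^2\le C_p\,\alpha_K(B_M^c)^{1/2}.$$
So $\|x\|^2$ is uniformly integrable under $\mu_K$, and $\int\|x\|^2d\mu=E$. The limit is an equilibrium.

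**Step 4: Uniqueness and part (a).** Let $(\mu,\nu,\lambda)$ and $(\mu',\nu',\lambda')$ be equilibria. Couple $\mu$ and $\mu'$ through their common variable $t$, obtaining a triple $(t,x,x')$. Adding $U_t(x)\le U_t(x')$ and $U'_t(x')\le U'_t(x)$ gives
$$2t\log\frac{F(x)}{F'(x)}+2t\log\frac{F'(x')}{F(x')}\le(\lambda-\lambda')\big(\|x'\|^2-\|x\|^2\big).$$
The right side has mean zero. By Lemma 2(ii), the left side has mean at least $2\|\nu-\nu'\|_G^2$. Hence $\nu=\nu'$. Orthogonal transformations map equilibria to equilibria, so $\nu$, $F$ and $\alpha$ are invariant under them.

Suppose that $x$ minimizes $U_t$ and $x'$ minimizes $U_{t'}$, with $0<t<t'$. Comparing $U_t/t$ and $U_{t'}/t'$ at the two points gives $\|x\|\le\|x'\|$. If $x\ne0$, the equation
$$t\nabla\log F(x)=-\lambda x\tag{13}$$
determines $t$ from $\|x\|$, so the inequality is strict. When $t=0$, the only minimizer is the origin. This proves the ordering in (a).

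Under the probability measure $t\,d\mu$, the pair $(t,\|x\|)$ is thus the monotone coupling of two uniquely determined marginals. This coupling gives positive mass to $x\ne0$, so (13) determines $\lambda$. On $\{x\ne0\}$, the variable $t$ is a positive function of $\|x\|$, so there $\mu$ is determined by $\alpha$ and is invariant. The rest of $\mu$ is determined by $\tau$. This proves uniqueness and (a). Uniqueness also gives convergence of the full sequence.

**Step 5: Part (b).** The function $U_t$ is radial and analytic. Its minimizing radii therefore have no finite accumulation point unless it is constant.

Suppose that $U_t$ is constant, which requires $t>0$. Then $F$ is proportional to $e^{-\lambda\|x\|^2/(2t)}$. By Lemma 2(i), $\nu=\nu_{\rho'}$ for some $\rho'\in[0,1)$. Since $\alpha\ne\delta_0$, we have $\rho'>0$, and $\alpha$ has no atom. For $t'>t$ the function $U_{t'}$ has no minimizer, and for $t'<t$ its only minimizer is the origin. So $\tau$ is carried by $\{0,t\}$, contrary to the hypothesis.

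**Step 6: Parts (c) and (d).** The origin minimizes $U_t$ exactly when $2t\log(F(0)/F(x))\le\lambda\|x\|^2$ for all $x$. These $t$ form an interval $[0,t_0]$, which is bounded because $F$ vanishes at infinity. It contains $\lambda$ because $\log F+\frac12\|x\|^2$ is convex and even. For $t<t_0$ we have
$$U_t=\frac t{t_0}U_{t_0}+\lambda\Big(1-\frac t{t_0}\Big)\|x\|^2,\tag{14}$$
so the origin is the only minimizer. Since $E>0$, the support of $\mu$ contains a point with $t\ge t_0$. Choose classes $j=j(K)$ with $(t_j,s_j)$ converging to that point.

We show that the $s_k$ with $t_k\le t_-$ are uniformly bounded for large $K$.

- If $t_k\le\lambda_K/2$, then (6) and convexity of $\log F_K+\frac12\|x\|^2$ give $(\lambda_K/t_k-1)\|s_k\|\le\|\nabla\log F_K(0)\|$. The right side is bounded.
- If $\lambda_K/2<t_k\le t_-$, exchange $(s_j,v_j)$ with $(s_k,v_k)$. This preserves the constraint and changes $J(s,v)$ by $2(\pi_j-\pi_k)\log(v_j/v_k)$. Since $\pi_j>\pi_k$, optimality gives $v_j\ge v_k$. Hence $F_K(s_k)\ge(t_k/t_j)F_K(s_j)$, which is bounded away from zero. Lemma 2(iv) then bounds $s_k$.

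By Step 2 and (14), all these $s_k$ tend to zero uniformly.

Equation (14) also gives $\nabla^2U_t(0)\succeq2\lambda(1-t_-/t_0)I_p$ for all $t\le t_-$. So, for large $K$, the functions $2t\log F_K+\lambda_K\|x\|^2$ with $t\le t_-$ are strictly convex on one fixed ball around the origin. By (6), $s_k$ is a critical point of the function with $t=t_k$. Equal sizes therefore give equal $s_k$, and then equal $v_k$ and $b_k$. This proves (c).

Finally, the restriction of $\mu$ to $\{t\ge t_+\}$ is rotation invariant and gives no mass to $x=0$. Since $p\ge2$, its $x$-marginal has no atoms. Weak convergence gives (d). ∎

#### C.2 Proof of Theorem 3

The function $\kappa\mapsto\int z_\kappa\,d\tau$ is continuous and decreases from $\infty$ to $0$, strictly while it is positive. So $\kappa$ is well defined.

Put $\rho_k=(1-\kappa/t_k)_+$. Then $z_k=\rho_k/(1-\rho_k^2)$ equals $z_\kappa(t_k)$, and it is the unique maximizer of $t_kf(z)-\kappa z$ over $z\ge0$. In Lemma 3, the mean of $S/E$ tends to $1$ and its variance tends to $0$. Also,
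$$\sum_k\pi_k^2(1-\rho_k)^{-p}\le\frac{t_{\max}}K\Big(\frac{t_{\max}}\kappa\Big)^p\to0.$$
Therefore
$$L^\star\le\operatorname{Ent}(\pi)-p\sum_k\pi_kf(z_k)+o(p).\tag{15}$$

For a lower bound, take a minimizer and group its classes by the integer $a=\lfloor\|s_k\|^2/\sqrt p\rfloor$. Let $m_a$ be the $\pi$-mass of group $a$, and let $\nu^{(a)}$ be its part of $\nu_K$. Let $\rho(a)$ attain the minimum defining $f(a/\sqrt p)$. Discard the nonnegative interactions between groups, and use
$$\|\nu^{(a)}\|_G^2\ge2\sqrt{m_a}\,\langle\nu^{(a)},\nu_{\rho(a)}\rangle_G-m_a .$$
The resulting bound separates over the $v_k$. Minimizing it over each $v_k$ gives
$$L^\star\ge\operatorname{Ent}(\pi)-\operatorname{Ent}(m)+2\sum_a\sum_{k\in\text{group }a}\pi_k\log F_{\rho(a)}(s_k).$$
The distribution $m$ has mean at most $t_{\max}E/\sqrt p$, so $\operatorname{Ent}(m)=O(\log p)$. Put $\zeta_k=\|s_k\|^2/p$. In group $a$ we have $-2\log F_{\rho(a)}(s_k)\le pf(\zeta_k)+\sqrt p$.

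Compare with (15), and use $\frac1K\sum_k\zeta_k=E/p=\frac1K\sum_kz_k+o(1)$. We obtain
$$\frac1K\sum_k\Big[\big(t_kf(z_k)-\kappa z_k\big)-\big(t_kf(\zeta_k)-\kappa\zeta_k\big)\Big]\le o(1).$$
Every summand is nonnegative. By concavity, uniqueness of the maximizer and compactness of $[0,t_{\max}]$, the summands with $|\zeta_k-z_k|>\varepsilon$ exceed a fixed positive constant. There are therefore $o(K)$ of them. ∎

#### C.3 The Cost of an Atom

The next lemma determines how closely a measure with an atom can imitate a Gaussian. Here $\rho$ ranges over a compact subinterval of $(0,1)$, and all constants and $o(1)$ terms are uniform in $\rho$. Put
$$r=\frac{1-q}\rho=e^{-\operatorname{artanh}q},\qquad a_\ell=\binom{\ell+p/2}{\ell}^{-1}\sim\Gamma(1+p/2)\,\ell^{-p/2}.$$

**Lemma 4.** *(i) Every unit measure $\nu$ and integer $\ell\ge1$ satisfy*
$$\big(\nu(\{0\})-a_\ell\big)_+^2\le C\,a_\ell\,r^{-4\ell}\,\|\nu-\nu_\rho\|_G^2.$$
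*(ii) There are compactly supported unit measures $\tilde\nu=\tilde\nu_\ell$ such that, as $\ell\to\infty$,*
$$\tilde\alpha(\{0\})=(1+o(1))\,q^{p/2}a_\ell,\qquad\int\log(\tilde F/F_\rho)\,d\tilde\alpha\le r^{4\ell(1-o(1))}.$$

*Proof.* Let
$$\gamma=\mathcal N\Big(0,\frac\rho qI_p\Big),\qquad\gamma_0=\mathcal N\Big(0,\frac\rho{2q}I_p\Big),\qquad u=\frac{q\|x\|^2}{2\rho}.$$
Under $\gamma$, the variable $u$ has the Gamma$(p/2)$ law. Moreover, $d\gamma_0=2^{p/2}e^{-u}d\gamma$ and $d\nu_\rho=e^{(1-r)\|x\|^2/2}d\gamma$.

Let $\varphi_{\mathbf n}$ be the orthonormal Hermite polynomials for $\gamma_0$. Mehler's formula [19] states that, for $0<z<1$,
$$M_z(x,y):=\sum_{\mathbf n}z^{|\mathbf n|}\varphi_{\mathbf n}(x)\varphi_{\mathbf n}(y)=(1-z^2)^{-p/2}\exp\Big(\frac q\rho\cdot\frac{2z\langle x,y\rangle-z^2(\|x\|^2+\|y\|^2)}{1-z^2}\Big).$$
Since $\rho(1-r^2)=2qr$, we have
$$G(x-y)\,e^{(1-r)(\|x\|^2+\|y\|^2)/2}=(1-r^2)^{p/2}M_r(x,y).$$
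Write $d\nu=e^{(1-r)\|x\|^2/2}d\omega$. For every finite positive measure $\nu$ it follows that
$$\|\nu-\nu_\rho\|_G^2=(1-r^2)^{p/2}\sum_{\mathbf n}r^{|\mathbf n|}\Big(\int\varphi_{\mathbf n}\,d(\omega-\gamma)\Big)^2.\tag{16}$$
Termwise integration is justified because the series is dominated by $\sqrt{M_r(x,x)M_r(y,y)}$. For a unit measure of infinite mass, restriction to growing balls and Fatou's lemma give (16) with "$\ge$". That is all we need for (i).

*Proof of (i).* We use the following classical facts about Laguerre polynomials [19]:

- The polynomials $L_j^{(p/2-1)}$ are orthogonal for the Gamma$(p/2)$ law, with squared norms $L_j^{(p/2-1)}(0)$.
- Their sum over $0\le j\le\ell$ is $L_\ell^{(p/2)}$, and $L_\ell^{(p/2)}(0)=1/a_\ell$.
- For $u\ge0$, we have $|L_\ell^{(p/2)}(u)|\le L_\ell^{(p/2)}(0)\,e^{u/2}$.

So the polynomial $Q(x)=a_\ell L_\ell^{(p/2)}(u)$ satisfies
$$Q(0)=1,\qquad\int Q^2d\gamma=a_\ell,\qquad\int Q^4d\gamma_0\le2^{p/2}a_\ell .$$
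The first two identities give $\int Q^2d(\omega-\gamma)\ge\nu(\{0\})-a_\ell$. The polynomial $Q^2$ has degree $4\ell$, and the squares of its Hermite coefficients sum to at most $2^{p/2}a_\ell$. Cauchy–Schwarz and (16) now give (i).

*Proof of (ii).* The Gauss–Radau rule for the Gamma$(p/2)$ law [20] has positive weights at $0$ and at the $\ell$ zeros of $L_\ell^{(p/2)}$. It integrates polynomials of degree at most $2\ell$ exactly. Let $\omega$ be the rotation invariant probability measure under which $u$ is distributed according to this rule. Averaging over spheres shows that $\omega$ and $\gamma$ agree on all polynomials in $x$ of degree at most $4\ell$. Applying this to $Q^2$ gives $\omega(\{0\})=a_\ell$.

We also have
$$\int e^{cu}d\omega\le\int e^{cu}d\gamma=(1-c)^{-p/2}\qquad(0\le c<1).\tag{17}$$
Indeed, interpolate $e^{cu}$ by a polynomial of degree at most $2\ell$, matching its value at $0$ and its value and derivative at the other nodes $u_i$. On $u\ge0$, the remainder is a nonnegative multiple of $u\prod_i(u-u_i)^2$. The polynomial therefore lies below $e^{cu}$, and (17) follows.

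Let $d\nu^\circ=e^{(1-r)\|x\|^2/2}d\omega$ and $\delta=\|\nu^\circ-\nu_\rho\|_G$. Only terms with $|\mathbf n|>4\ell$ survive in (16). So, for any fixed $z\in(r,1)$,
$$\delta^2\le\Big(\frac rz\Big)^{4\ell}\iint M_z\,d(\omega-\gamma)\,d(\omega-\gamma)\le\Big(\frac rz\Big)^{4\ell}\Big(\int\sqrt{M_z(x,x)}\,d(\omega+\gamma)\Big)^2.$$
Here $\sqrt{M_z(x,x)}=(1-z^2)^{-p/4}e^{2zu/(1+z)}$. By (17), the last integral is bounded independently of $\ell$. Since $z$ can be arbitrarily close to $1$, we get $\delta^2\le r^{4\ell(1-o(1))}$.

Set $\tilde\nu=\nu^\circ/\|\nu^\circ\|_G$. Then $\|\tilde\nu-\nu_\rho\|_G\le2\delta$, and so $|\tilde F-F_\rho|\le2\delta$. This gives the stated mass at the origin. By (17) again,
$$\int F_\rho^{-1}d\nu^\circ=q^{-p/2}\int e^{cu}d\omega\le C,\qquad\text{where }c=1-\frac{(1-\rho)^2}q\in(0,1).$$
Finally, $\log a\le a-1$ gives
$$\int\log\frac{\tilde F}{F_\rho}\,d\tilde\alpha\le\int(\tilde F-F_\rho)\,d\tilde\nu+\int\frac{(\tilde F-F_\rho)^2}{F_\rho}\,d\tilde\nu\le C\delta^2,$$
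because the first integral on the right equals $\frac12\|\tilde\nu-\nu_\rho\|_G^2$. ∎

#### C.4 Proof of Theorem 4

Here $\tau=(1-\beta)\delta_{t_A}+\beta\delta_{t_B}$, where
$$t_B=\frac1{\beta+R(1-\beta)}\le1,\qquad t_A=Rt_B\in\Big[1,\frac1{1-\beta}\Big].$$
Let $(\mu,\nu,\lambda)$ be its equilibrium, and write $T=T(\beta)$. All $o(1)$ terms below refer to $\beta\to0$ and are uniform in $R$.

**Step 1: The reference Gaussian.** As $\beta\to0$, we have $\tau\to\delta_1$ uniformly in $R$. By (10), the equilibrium for $\delta_1$ is $(\delta_1\otimes\alpha_\rho,\ \nu_\rho,\ 1-\rho)$. It follows that $\lambda\to1-\rho$, and that $F\to F_\rho$ locally uniformly.

To see this, take any sequence $(\beta_i,R_i)$ with $\beta_i\to0$. By Theorem 2, for each $i$ there is a dataset with at least $i$ classes whose size distribution, multiplier and function $F_K$ are within $1/i$ of their limits, the last uniformly on $B_i$. These datasets satisfy (7) with limit $\delta_1$. A second application of Theorem 2 proves the claim.

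Put $\rho'=1-\lambda/t_A=\rho+o(1)$. We apply Lemma 4 with parameter $\rho'$. Define
$$\Psi=2\log(F/F_{\rho'}),\qquad\Phi=\Psi-\min\Psi\ge0.$$
Up to additive constants,
$$U_{t_A}/t_A=\Phi,\qquad U_{t_B}/t_B=\Phi+(1-\rho')(R-1)\|x\|^2.\tag{18}$$
In particular, the minimum of $\Psi$ is attained. The function $\Phi$ vanishes at the majority locations and is at most $\Phi(0)$ at the minority locations. The minority classes carry $\alpha$-mass $\beta t_B\le\beta$.

By Lemma 2(ii), $\int\Psi\,d\alpha\ge\|\nu-\nu_{\rho'}\|_G^2$ and $\int\Psi\,d\alpha_{\rho'}\le-\|\nu-\nu_{\rho'}\|_G^2$. Therefore
$$2\|\nu-\nu_{\rho'}\|_G^2+\int\Phi\,d\alpha_{\rho'}\le\int\Phi\,d\alpha\le\beta\,\Phi(0).\tag{19}$$

Let $\ell_\beta=q\,(\Gamma(1+p/2)/\beta)^{2/p}$. If $\ell\sim c\,\ell_\beta$ for a fixed $c>0$, then
$$q^{p/2}a_\ell\sim c^{-p/2}\beta,\qquad r^{4\ell}=e^{-(c+o(1))T}.\tag{20}$$
These relations remain true when $q$ and $r$ on the left are computed from $\rho'$. Note also that $1/\beta=e^{o(T)}$.

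**Step 2: The function $\Phi$ is exponentially small.** Fix $\eta\in(0,1)$, and take $\tilde\nu$ from Lemma 4(ii) with $\ell=\lfloor(1-\eta)\ell_\beta\rfloor$. By Lemma 2(ii), $\int\log(F/\tilde F)\,d\tilde\alpha\le0$. Hence
$$\int\Psi\,d\tilde\alpha\le2\int\log(\tilde F/F_{\rho'})\,d\tilde\alpha\le e^{-(1-\eta-o(1))T}.$$
Since $\int\Psi\,d\alpha\ge0$ and $\Phi\ge0$, we obtain
$$\big(\tilde\alpha(\{0\})-\beta\big)\Phi(0)\le\int\Phi\,d(\tilde\alpha-\alpha)=\int\Psi\,d(\tilde\alpha-\alpha)\le e^{-(1-\eta-o(1))T}.$$
By (20), the factor on the left is at least a positive constant times $\beta$. This bounds $\Phi(0)$. The density of $\alpha_{\rho'}$ is bounded below on $B_1$, so (19) then gives
$$\Phi(0)+\int_{B_1}\Phi\,dx\le D,\qquad\text{where }D=e^{-(1-\eta-o(1))T}.\tag{21}$$

**Step 3: Proof of (a).** For small $\beta$, the function $F$ is uniformly bounded below on $B_1$. By Lemma 2(i), the derivatives of $\Phi$ of each fixed positive order are therefore uniformly bounded there.

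Fix $j\ge3$, $x\in B_{1/2}$ and $0<h\le\frac12$. On the ball of radius $h$ about $x$, the function $\Phi$ is within $C_jh^j$ of its Taylor polynomial of degree $j-1$. Equivalence of norms on polynomials, together with (21) and $\Phi\ge0$, gives
$$\|\nabla^2\Phi(x)\|\le C_j\big(h^{-p-2}D+h^{j-2}\big).$$
Take $h=D^{1/(p+j)}$, with $j$ so large that $(j-2)/(p+j)\ge1-\eta$. Then $\|\nabla^2\Phi\|\le CD^{1-\eta}$ on $B_{1/2}$.

The function $\Phi$ is even, so $\nabla\Phi(0)=0$. Outside $B_{1/2}$ we have $\Phi(0)-\Phi(x)\le D\le4D\|x\|^2$. Together these show that
$$\Phi(0)-\Phi(x)\le CD^{1-\eta}\|x\|^2\qquad\text{for all }x\in\mathbb R^p.$$
So the origin minimizes $U_t$ whenever $\lambda/t-\lambda/t_A\ge CD^{1-\eta}$.

Choose $\eta$ with $(1-\eta)^2>1-\varepsilon$. Under the hypothesis of (a), for all small $\beta$,
$$\frac\lambda{t_B}-\frac\lambda{t_A}=(1-\rho')(R-1)>CD^{1-\eta}.$$
Hence $t_B<t_0$, and Theorem 2(c) gives (a).

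**Step 4: Proof of (b).** By Theorem 2, the empirical distribution of the minority classifiers converges to the conditional law of $x$ given $t=t_B$. Suppose that this law is a point mass. By rotation invariance it is $\delta_0$, so the origin minimizes $U_{t_B}$.

Some majority location $x$ satisfies $\|x\|^2\le E/(1-\beta)$, and $\Phi(x)=0$ there. By (18), $\Phi(0)\le(R-1)E/(1-\beta)$. For $\beta\le\frac12$, inequality (19) then gives
$$\|\nu-\nu_{\rho'}\|_G^2\le E\,(R-1).$$
On the other hand, the hypothesis of (b) implies $t_B\to1$, so
$$\nu(\{0\})\ge\frac{\beta t_B}{F(0)}=(1+o(1))\,q^{-p/2}\beta.$$
Take $\ell=\lceil(1+\varepsilon/2)\ell_\beta\rceil$. By (20), $\nu(\{0\})-a_\ell$ is at least a positive constant times $\beta$. Lemma 4(i) yields
$$R-1\ge e^{-(1+\varepsilon/2+o(1))T}.$$
For small $\beta$ this contradicts $R-1\le e^{-(1+\varepsilon)T}$. ∎

#### C.5 Proof of Proposition 1

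If $t_k<\lambda_K$, the function $2t_k\log F_K+\lambda_K\|x\|^2$ is strictly convex by Lemma 2(i). By (6), both $s_j$ and $s_k$ are critical points of it, so they coincide.

Now let $p\ge K$, and suppose that $s_j=s_k$. Then $v_j=v_k$, and there is a unit vector $e$ orthogonal to all the positions. Move the two classes to $s_k\pm\delta e$. Since $A_{jk}=A_{kk}$ and the row sums of $A$ are $\pi$, this changes $J(s,v)$ by $-2\pi_k\delta^2+O(\delta^4)$. Rescaling to restore the constraint adds $2\lambda_K\delta^2/K+O(\delta^4)$. Optimality therefore requires $t_k\le\lambda_K$. ∎
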